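# A Sharp Asymptotic Information Limit for Improving BagFlip on Binary Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothing defenses against data poisoning pay for their certificates by discarding information about the training set. BagFlip's certificate is tight for its own smoothing distribution, but another distribution might discard less. We bound what *any* distribution can retain, including correlated and data-dependent ones. We count the bits retained, with probability tending to one, about a uniformly random binary training set with $n$ examples and $d$ features.

Suppose that confidence $1-q$ must certify $r$ poisoned examples with $s$ flipped features each, and let $\tau=\log_2(1/q)/(4s)$. We assume $q\to0$, $\log(1/q)=o(\min\{d,r\})$ and $r=o(n)$. The optimum is $(\ln 2+\tau+o(1))\,nd/r$ bits when $\tau\le e-2$, and it is within 15% of this expression for larger $\tau$. The expression is attained by keeping a bag of examples clean and flipping all the others. For trigger-less attacks, we also determine exactly the largest factor, over all $\tau$, by which any distribution can retain more than optimally tuned BagFlip. It is $\Gamma\approx1.675$.

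## 1 Introduction

A poisoning attacker edits training examples to control a model's prediction. A *trigger-less* attacker stops there, while a *backdoor* attacker edits the test input as well. Randomized smoothing defends against both by training models on randomized copies of the data and taking a vote.

Consider a defender who expects up to $r$ poisoned examples, each altered in at most $s$ features. Bagging shows each model so few examples that it probably sees no poisoned one. Flipping adds so much noise that the alterations are hard to notice. BagFlip, due to Zhang, Albarghouthi and D'Antoni [1], draws a bag and then flips its contents. In their MNIST experiments it beats bagging at $s=1$, but the advantage is gone by $s=8$.

This raises three questions. (1) Is this the **best way to combine** bagging and flipping? (2) Could an **entirely different distribution**, built from codes or correlated noise, do much better? (3) Must the advantage over bagging **fade as $s$ grows**? The Neyman–Pearson lemma does not settle them, because it analyzes one distribution at a time.

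This paper answers them asymptotically, measuring a distribution by the information it retains about uniform binary data (Section 3). It is better to flip the examples *outside* the bag, because the benefits of bagging and flipping then add (Section 4). No distribution improves on this when $\tau\le e-2$, and none improves on it by more than 15% otherwise (Section 5). In particular, plain bagging is asymptotically optimal once $s\gg\log(1/q)$. For trigger-less attacks, BagFlip can be improved by a factor $\Gamma\approx1.675$ and no more (Section 6). Retained information scales as $1/r$, so this is also the factor in certified radius at equal information.

The difficulty is that a certificate constrains only the *median* of a likelihood ratio, and an arbitrary distribution has no product structure. We give each example a score that measures how much of it has been revealed. A martingale argument shows that a random attack exposes the total score of the examples it touches. The problem then reduces to comparing the mean and the median of a compound Poisson variable.

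## 2 Related Work

Some works certify a chosen distribution. Following Gaussian smoothing [2], these include flipping for test inputs [3], bagging [4] and BagFlip [1]. The recent frameworks of Saxena et al. [5] and Rose and Oprea [6] cover many compositions of subsampling and noise. Our bounds apply to all such choices at once.

Some works compare distributions. Levine and Feizi [7] use retained information to compare ablation with flipping, and we take this criterion from them. Scholten et al. [8] introduce hierarchical smoothing for evasion attacks, which adds noise to a random subset of rows and leaves the others clean. The distribution in Section 4 is their construction, applied to a training set with a fixed number of clean rows. Our contribution there is its tuning and its optimality.

Other works prove limits. Yang et al. [9] and Blum et al. [10] lower-bound the order of magnitude of the noise needed against $\ell_p$ evasion attacks. Wang et al. [11] relate the order of the tolerable poisoning rate to sample complexity. We know of no earlier limit, with or without sharp constants, for arbitrary smoothing distributions under BagFlip's two-parameter attack.

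Our tools are Bonami's inequality [12], a Berry–Esseen bound [13], standard coding arguments [14], and bounded size-bias couplings, used in the spirit of Arratia and Baxendale [15].

## 3 Problem Definition

A dataset is a matrix $D\in\{0,1\}^{n\times d}$ with one example per row. Labels that the attacker can flip count as a column. Otherwise they are fixed and public. Throughout, $1\le r\le n$, $1\le s\le d$, $0<q<1/2$, and $\log$ has base 2.

**Threat model.** Two datasets are *neighbors* if they differ in at most $r$ rows, and in at most $s$ cells of each. This is the trigger-less attack of [1]. Section 6.2 adds the test input.

**Certificates.** A *smoothing distribution* $\mu$ assigns to each $D$ an arbitrary distribution $\mu_D$ on a finite set of outcomes. A base learner maps outcomes to binary predictions, possibly at random. We say that $\mu$ *certifies* if, for all base learners and all neighbors $D,\widetilde D$, a prediction with probability at least $1-q$ under $\mu_D$ has probability greater than $1/2$ under $\mu_{\widetilde D}$. This is the condition that BagFlip's Neyman–Pearson computation checks. Define
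$$L=\log\frac1q,\qquad \tau=\frac{L}{4s},\qquad u=\frac{nd}{r},\qquad \ell=\log\frac{\mu_D(o)}{\mu_{\widetilde D}(o)}\quad\text{for } o\sim\mu_D .$$

**Lemma 3.1 (Certificates are median bounds).** *If $\mu$ certifies, then $\Pr(\ell\le L)>1/2$ for all neighbors. Conversely, $\mu$ certifies if some $L'$ satisfies $\Pr(\ell\le L')>1/2+2^{L'-L}$ for all neighbors.*

**Asymptotic regime.** Asymptotic statements concern sequences of parameters with
$$L\to\infty,\qquad L=o(d),\qquad L=o(r),\qquad r=o(n). \tag{R}$$
There is no condition on $s$. Monte Carlo estimation with $N$ models cannot establish $q$ much below $1/N$, so in practice $L$ is at most about $\log N$.

**Retained information.** Let $D$ be uniform, let $o\sim\mu_D$, and let $\nu_o$ be the posterior of $D$. The information density is
$$\iota=\iota(D,o)=\log\big(2^{nd}\nu_o(D)\big).$$
We say that $\mu$ *retains $I$ bits* if $\Pr(\iota\ge I)\to1$.

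**Example 3.1.** Publish $D$ with probability $1/4$, and publish nothing otherwise. For $q<1/4$ this certifies every radius, and its mutual information is $nd/4$. Yet three quarters of the models see no data. This is why we require the information to be present with high probability.

Retained information governs certified accuracy on random tasks. Fix $\mu$, and draw $M$ independent uniform datasets, each with an independent uniform correct prediction. Choose the base learner with full knowledge of these $M$ pairs. Let $\mathrm{err}(M)$ be the expectation of its smallest possible average error under smoothing.

**Proposition 3.2 (Fitting random labels).** *For every $t>0$,*
$$\tfrac14\big(\Pr(\iota<\log M-t)-2^{-t}\big)\le \mathrm{err}(M)\le \Pr(\iota<\log M+t)+2^{-t}.$$

*Certified accuracy* is the fraction of the $M$ datasets on which the learner is correct with probability at least $1-q$. For its expectation to tend to one, $\mathrm{err}(M)\to0$ is necessary, and $\mathrm{err}(M)=o(q)$ is sufficient by Markov's inequality.

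## 4 Flipping Outside the Bag

Suppose a bit is kept with probability $\rho\ge1/2$ and flipped otherwise. Define its cost $\kappa$ and its yield $g$ by
$$\kappa(\rho)=\frac{2\rho-1}{4}\log\frac{\rho}{1-\rho},\qquad g(\kappa(\rho))=1+\rho\log\rho+(1-\rho)\log(1-\rho).$$
In expectation, an attacked bit adds $4\kappa$ to $\ell$, and every bit adds $g(\kappa)$ to $\iota$. The function $g$ is increasing and concave, with $g(0)=0$, $g'(0)=1$ and $g(\infty)=1$ (Appendix A). So flipping is most efficient when many bits are each revealed only slightly. The certificate also allows $\ell$ to be infinite almost half of the time, and a clean bag makes use of this allowance.

**Smoothing distribution.** Select $k$ rows uniformly without replacement, and output them unchanged with their indices. Output all other rows, in order, with each bit flipped independently with probability $1-\rho$.

**Theorem 4.1 (The two benefits add).** *Assume (R) and fix $0<\zeta<1/4$. Set $k=\lfloor(1-\zeta)(\ln2)\,n/r\rfloor$ and $\kappa(\rho)=(1-\zeta)\tau/r$. Eventually this distribution certifies, and*
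$$\Pr\big(\iota<(1-4\zeta)(\ln2+\tau)u\big)=o(q).$$

Letting $\zeta\to0$ slowly, it retains $(1-o(1))(\ln 2+\tau)u$ bits.

## 5 A Limit for Every Smoothing Distribution

**Theorem 5.1 (Information limit).** *Let $\mu$ be any smoothing distribution that certifies.*

1. *Under (R), if $\tau\le e-2$ and $\mu$ retains $I$ bits, then $I\le(1+o(1))(\ln2+\tau)u$.*
2. *Under (R), for any $\tau$, if $\mu$ retains $I$ bits, then $I\le(1+o(1))(0.9+\tau)u$.*
3. *For all parameter values, if $\Pr(\iota\ge I)\ge3/4$, then $I\le C(1+\tau)u$ for an absolute constant $C$.*

Thus Theorem 4.1 is asymptotically optimal when $\tau\le e-2$ and when $\tau\to\infty$. In between, the two bounds differ by a factor of at most $(e-1.1)/(e-2+\ln2)<1.15$.

By Proposition 3.2, when $\tau\le e-2$ the best distribution reaches certified accuracy $1-o(1)$ on random tasks up to the sharp threshold $r\log M\sim(\ln2+\tau)nd$.

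We now state the steps of the argument. All proofs are in Appendix B.

### 5.1 From a Certificate to Row Scores

Order the cells row by row. For a cell $c$, let $a_c=\nu_o(\,\cdot\mid D_{<c})$ be its posterior given the earlier cells. Let $h_c\in[0,\ln2]$ be the Kullback–Leibler divergence of $a_c$ from the uniform bit, in nats. The *score* of row $i$ is
$$z_i=\frac1{d\ln2}\sum_{c\in\text{row }i}h_c\in[0,1].$$
Scores are functions of $(D,o)$, and they may be arbitrarily dependent.

**Example 5.1.** In Section 4, a row in the bag has score 1 and every other row has score $g(\kappa)\approx\tau/r$.

**Lemma 5.2 (Scores bound the information).** *For $0<\eta\le1/8$, with probability at least $1-\eta$,*
$$\iota\le(1+3\eta)\,d\sum_i z_i+\eta^{-3}.$$

**Theorem 5.3 (Certificates bound the scores).** *Let $\mu$ certify and let $0<\eta\le1/8$. Every fixed set $R$ of at most $r$ rows satisfies*
$$\Pr\Big(\sum_{i\in R}z_i\le t_\eta\Big)\ge\frac12-2\eta,\qquad\text{where } t_\eta=\frac{L+8\eta^{-3}}{4(1-\eta)^5}\Big(\frac1s+\frac2{\eta d}\Big).$$

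Under (R), $t_\eta=\tau+o(1+\tau)$ if $\eta\to0$ slowly. The obstacle in the proof is that flipping one cell can change the posterior of every later cell. Hypercontractivity gives a one-step bound that holds whatever the changed posterior is.

### 5.2 From the Median to the Mean

Now fix the scores and choose $R$ at random. This supplies the independence that $\mu$ lacks, and the total score becomes nearly compound Poisson.

**Lemma 5.4 (Compound Poisson lower tails).** *Let $S=\sum_iN_iz_i$ be a finite sum, with independent Poisson variables $N_i$ and constants $z_i\in[0,1]$.*

1. *If $0<t\le e-2$, then $\Pr(S\le t)\le e^{\,t-\mathbb ES}$.*
2. *If $0\le\xi\le1/10$ and $\Pr(S\le t)\ge1/2-\xi$, then $\mathbb ES\le t+(1+3\xi)\big(0.9+3\xi\sqrt{\mathbb ES}\big)$.*

Equality in part 1 is approached by rare jumps of size 1 together with many tiny jumps whose total is just below $t$. These are the scores of Example 5.1.

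## 6 Comparison to BagFlip

BagFlip draws $k$ rows with replacement and flips their bits with probability $1-\rho$. As in [1], its outcome includes the sampled indices. We allow any $k$ and $\rho$, and by symmetry we take $\rho\ge1/2$.

### 6.1 Trigger-less Attacks

Define $\lambda_j$ by $\Pr(\mathrm{Poisson}(\lambda_j)\le j)=1/2$, so that $\lambda_0=\ln2$ and $\lambda_1\approx1.6783$. Let
$$B(\tau)=\max\Big\{\ln2,\ \sup_{j\ge1}\lambda_j\,g(\tau/j)\Big\}.$$
Since $\lambda_j/j\to1$ and $g'(0)=1$, we have $B(\tau)\ge\tau$.

**Theorem 6.1 (Optimally tuned BagFlip).** *Assume (R). If $\tau\to\bar\tau<\infty$, then a certifying BagFlip distribution can retain $(B(\bar\tau)-o(1))u$ bits, and cannot retain more than $(B(\bar\tau)+o(1))u$. If $\tau\to\infty$, it can retain $(1-o(1))\tau u$ bits.*

Define $\tau_0$ and $\Gamma$ by
$$\lambda_1g(\tau_0)=\ln2,\qquad \Gamma=1+\frac{\tau_0}{\ln2}.$$
Numerically, $\tau_0\approx0.4677$, which corresponds to $\rho\approx0.8589$, and $\Gamma\approx1.675$.

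**Theorem 6.2 (The exact room for improvement).** *Assume (R). If any certifying distribution retains $I\ge0$ bits, then some certifying BagFlip distribution retains $(1-o(1))I/\Gamma$ bits. The constant is optimal: when $\tau\to\tau_0$, the distribution of Section 4 retains at least $\Gamma-o(1)$ times as much as any certifying BagFlip distribution.*

The table lists the limiting values in units of $u$.

| $\tau$ | Bagging | Best BagFlip | Best distribution | Gain over BagFlip |
|---|---|---|---|---|
| 0 | 0.69 | 0.69 | 0.69 | 1.00 |
| 0.25 | 0.69 | 0.69 | 0.94 | 1.36 |
| $\tau_0$ | 0.69 | 0.69 | 1.16 | **1.67** |
| 0.71 | 0.69 | 0.97 | 1.40 | 1.44 |

**For $0<\tau\le\tau_0$, flipping inside the bag gains nothing asymptotically over bagging, while flipping outside it is optimal.**

### 6.2 Backdoor Attacks

Now $\mu$ also receives a uniform test input $\mathbf x\in\{0,1\}^d$, and neighbors may additionally differ in $s$ of its features. We treat $\mathbf x$ as an extra first row, so Theorem 5.1 still bounds the total information. Let $\iota_0=\log(2^d\Pr(\mathbf x\mid o))$ be the information about $\mathbf x$ alone.

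**Theorem 6.3 (Limit for the test input).** *Assume (R) and $s=o(d)$. If $\mu$ certifies against backdoor attacks and $\Pr(\iota_0\ge I_0)\ge3/4$, then $I_0\le(1+o(1))\tau d$.*

*If also $\tau\to0$, then a clean bag with a flipped test input attains both limits at once. It retains $(\ln2-o(1))u$ bits in total and $(1-o(1))\tau d$ bits about $\mathbf x$.*

**In this regime, when $s\gg\log(1/q)$, every distribution with a backdoor certificate retains only a vanishing fraction of the test input.**

## 7 Conclusion, Limitations, and Future Work

We determined the largest asymptotic factor by which a change of smoothing distribution can increase the information that BagFlip retains against trigger-less attacks. Three limitations remain.

First, information about uniform binary data is a task-independent criterion. A distribution designed for one task can do better on that task, and we make no claim about the accuracy of particular networks.

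Second, the sharp constants need regime (R). They also concern only certificates that depend on the data through the vote probability alone.

Third, for bounded $\tau>e-2$ we locate the optimum only within 15%, although this gap does not affect $\Gamma$. We conjecture that $0.9$ can be replaced by $\ln2$ in Theorem 5.1. For ordinary Poisson variables, the corresponding bound on the median is due to Choi [16].

## A Facts about One Bit

**Cost and yield.** Write $\rho=(1+\tanh y)/2$. Then
$$\kappa=\frac{y\tanh y}{2\ln2},\qquad g=\frac{y\tanh y-\ln\cosh y}{\ln 2},\qquad \frac{dg}{d\kappa}=\frac{2}{1+\sinh(2y)/(2y)}.$$
The derivative decreases from 1, so $g$ is concave and $g(\kappa)\le\kappa$.

An attacked bit's contribution to $\ell$ has variance-to-mean ratio $2y/(\ln2\,\sinh y\cosh y)\le3$. So if $\ell$ is a sum over $j$ attacked bits with independent noise,
$$\mathbb E\ell=4j\kappa,\qquad \operatorname{Var}\ell\le3\,\mathbb E\ell. \tag{1}$$

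**Moments.** Let $f:\{0,1\}\to[0,2]$ have mean 1 under the uniform measure, and let $h=\mathbb E f\ln f$. For $0\le\beta\le1/2$,
$$\mathbb Ef^{1+\beta}\le e^{\beta(1+3\beta)h},\qquad \mathbb Ef^{1-\beta}\le e^{-\beta(1-2\beta)h}. \tag{2}$$
To see this, consider the three functions
$$\varphi(v)=v\ln v-v+1,\qquad v^{1+\beta}-1-(1+\beta)(v-1),\qquad 1+(1-\beta)(v-1)-v^{1-\beta}.$$
Each vanishes at $v=1$, as does its derivative. On $(0,2]$, the second function has second derivative at most $\beta(1+\beta)2^\beta\varphi''\le\beta(1+3\beta)\varphi''$. The third has second derivative at least $\beta(1-\beta)2^{-\beta}\varphi''\ge\beta(1-2\beta)\varphi''$. Integrate twice, substitute $v=f$, take expectations, and use $1+x\le e^x$.

Let $Y$ be a sum of independent terms, each equal to $\log(2\rho)$ with probability $\rho$ and to $\log(2-2\rho)$ otherwise. We call $Y$ an *information sum*. Each term has mean $g(\kappa)$. By (2) and Markov's inequality,
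$$\Pr\big(Y>(1+3\beta)\mathbb EY+t\big)\le2^{-\beta t},\qquad \Pr\big(Y<(1-2\beta)\mathbb EY-t\big)\le2^{-\beta t}. \tag{3}$$

**Hypercontractivity [12].** Let $T_\delta F(x)=(1-\delta)F(x)+\delta F(1-x)$. For $p>1$ and $p'=1+(1-2\delta)^2(p-1)$, with norms under the uniform measure,
$$\|T_\delta F\|_p\le\|F\|_{p'}. \tag{4}$$

## B Proofs

### Proof of Lemma 3.1

The set $\{o:\mu_D(o)>2^L\mu_{\widetilde D}(o)\}$ has probability at most $q$ under $\mu_{\widetilde D}$. Apply the certificate at $\widetilde D$ to the learner that indicates the complement of this set. This gives $\Pr(\ell\le L)>1/2$.

Conversely, a learner with error at most $q$ under $\mu_{\widetilde D}$ has error at most $\Pr(\ell>L')+2^{L'}q<1/2$ under $\mu_D$. ∎

### Proof of Proposition 3.2

Write the task as $(D_j,y_j)_{j\le M}$ with $y_j=\pm1$. Let $J$ be uniform and $o\sim\mu_{D_J}$. With $P=2^{-nd}\sum_D\mu_D$, we have $2^{\iota(D,o)}=\mu_D(o)/P(o)$.

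For the upper bound, predict the label of the first $j$ with $\iota(D_j,o)\ge\log M+t$. For $j\ne J$ we have $\mathbb E2^{\iota(D_j,o)}=1$. So some wrong index qualifies with probability at most $2^{-t}$.

For the lower bound, an optimal learner predicts the sign of $\sum_jy_j\mu_{D_j}(o)$ and breaks ties at random. Condition on the datasets, $J$ and $o$, which leaves the labels uniform. Suppose that $\mu_{D_j}(o)\ge\mu_{D_J}(o)$ for some $j\ne J$. With probability $1/2$ we have $y_j=-y_J$, and the sum of the other terms is symmetric. The learner therefore errs with probability at least $1/4$.

Hence the decoder that returns the unique most likely index fails with probability at most $4\,\mathrm{err}(M)$. For any fixed datasets, the probability that it succeeds while $\iota<\log M-t$ is at most
$$\frac1M\sum_j\ \sum_{o\text{ decoded as }j}M2^{-t}P(o)\le2^{-t}.\qquad∎$$

### Proof of Theorem 4.1

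Fix two neighbors. The bag misses all attacked rows with probability at least $(1-r/(n-k))^k$, which tends to $2^{-(1-\zeta)}>1/2$. Given a miss, (1) shows that $\ell$ has mean at most $4rs\kappa=(1-\zeta)L$ and variance at most $3L$. So $\ell\le(1-\zeta/2)L$ with conditional probability $1-o(1)$, uniformly over neighbors. Lemma 3.1 gives the certificate.

We have $\iota=kd+Y$, where $Y$ is an information sum with $(n-k)d$ terms. By (R), $k\to\infty$, $k=o(n)$ and $\kappa\to0$. Therefore $kd+\mathbb EY=(1-\zeta-o(1))(\ln2+\tau)u$. Apply (3) with $\beta=\zeta/2$ and $t=\zeta u$. The claimed bound on $\iota$ fails with probability at most $2^{-\zeta^2u/2}$. This is $o(q)$, because $u\ge d$ and $L=o(d)$. ∎

### Proof of Lemma 5.2

By the chain rule, $\iota\ln2=\sum_c\ln(2a_c(D_c))$. Given $o$ and $D_{<c}$, the bit $D_c$ has law $a_c$. By (2) with $f=2a_c$, the factor
$$(2a_c(D_c))^\eta\, e^{-\eta(1+3\eta)h_c}$$
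has conditional mean at most 1. So the product of these factors has mean at most 1. By Markov's inequality, with probability at least $1-\eta$,
$$\iota\ln2\le(1+3\eta)\sum_ch_c+\eta^{-1}\ln(1/\eta).$$
Divide by $\ln 2$. ∎

### Proof of Theorem 5.3

**A random attack.** Let $m=\lceil d/s\rceil$ and $m'=\lceil(1+\eta)m+1/\eta\rceil$. Split each row of $R$ into $s$ consecutive blocks of at most $m$ cells. For each block, independently of everything else, choose a uniform position in $\{1,\dots,m'\}$. Flip the cell at that position if there is one. The result $\widetilde D$ is always a neighbor of $D$, so Lemma 3.1 gives
$$\Pr(\ell\le L)>1/2. \tag{5}$$

Let $\mathcal F_c$ be generated by $o$, $D_{<c}$ and $\widetilde D_{<c}$. Given $\mathcal F_c$, the bit $D_c$ has law $a_c$. Independently of $D_c$, it is flipped with some probability $\delta_c$. If $c$ is the $j$th cell of a block with no earlier flip, then $\delta_c=1/(m'-j+1)$. Otherwise $\delta_c=0$. Thus
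$$\delta_c\le\min\{\eta,\,1/(\eta m)\},\qquad \mathbb E\delta_c=1/m'\ \text{ for each cell in a row of }R. \tag{6}$$

**One step.** Let $b_c=\nu_o(\,\cdot\mid\widetilde D_{<c})$, taken to be uniform if this prefix has posterior probability zero. It is $\mathcal F_c$-measurable. By Bayes' rule,
$$2^{-\ell}=\frac{\nu_o(\widetilde D)}{\nu_o(D)}=\prod_c\frac{b_c(\widetilde D_c)}{a_c(D_c)}.$$
Fix $c$. Put $f=2a_c$, $\delta=\delta_c$, $p=1/(1-\eta)$ and $\beta=4\eta\delta(1-\delta)$. The exponent $p'$ in (4) satisfies $(1-\eta)p'=1-\beta$. Also $\|(2b_c)^\eta\|_{1/\eta}=1$. Hölder's inequality, (4) and (2) give
$$
\begin{aligned}
\mathbb E\Big[\Big(\frac{b_c(\widetilde D_c)}{a_c(D_c)}\Big)^{\eta}\,\Big|\,\mathcal F_c\Big]
&=\big\langle T_\delta f^{1-\eta},(2b_c)^\eta\big\rangle\le\|T_\delta f^{1-\eta}\|_p\\
&\le(\mathbb Ef^{1-\beta})^{1/p'}\le\exp\big(-4\eta(1-\eta)^3\delta_ch_c\big).
\end{aligned}
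$$
The last step uses $1/p'\ge1-\eta$, $\delta\le\eta$ and $2\beta\le8\eta^2\le\eta$.

**Summing the steps.** Let $W=\sum_c\delta_ch_c$. Each $\delta_ch_c$ is $\mathcal F_c$-measurable, so iterating the one-step bound gives
$$\mathbb E\exp\big(-\eta\ell\ln2+4\eta(1-\eta)^3W\big)\le1.$$
Hence, with probability at least $1-\eta$,
$$\ell\ln2\ge4(1-\eta)^3W-\eta^{-1}\ln(1/\eta). \tag{7}$$

Next condition on $(D,o)$. This fixes every $h_c$ and leaves the law of the attack unchanged. By (6), $W$ is then a sum of independent block contributions in $[0,1/\eta]$, with total mean
$$w=\frac{d\ln2}{m'}\sum_{i\in R}z_i.$$
Its variance is at most $w/\eta$. By Chebyshev's inequality, with probability at least $1-\eta$,
$$W\ge w-\sqrt w/\eta\ge(1-\eta)w-\eta^{-3}. \tag{8}$$

The events in (5), (7) and (8) hold together with probability at least $1/2-2\eta$. On their intersection,
$$L\ge4(1-\eta)^4\frac d{m'}\sum_{i\in R}z_i-8\eta^{-3}.$$
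Since $m'\le(1+\eta)d/s+2/\eta$, this implies $\sum_{i\in R}z_i\le t_\eta$. ∎

### Proof of Lemma 5.4

**Part 1.** First let $V$ be a sum of the same form as $S$, with mean $1+b$ for some $b\ge0$. We claim that
$$\Pr(V\le1)\le e^{-(e-2)b}. \tag{9}$$
The Poisson identity $\mathbb E[N\phi(N)]=\mathbb EN\cdot\mathbb E\phi(N+1)$ gives, for every $y$,
$$\mathbb E\big[V\,\mathbf 1_{V\le y+1}\big]=\sum_iz_i\,\mathbb EN_i\,\Pr(V+z_i\le y+1)\ge(1+b)\Pr(V\le y).$$
For $j\ge0$, put $F_j=\Pr(V\le j+1)$. Let $p_0=F_0$, let $p_j=F_j-F_{j-1}$ for $j\ge1$, and let $A_j=\sum_{i\le j}(i+1)p_i$. The preceding inequality and summation by parts give
$$A_{j+1}\ge(1+b)F_j,\qquad F_j=\frac{A_j}{j+1}+\sum_{i<j}\frac{A_i}{(i+1)(i+2)}.$$
All coefficients are nonnegative. By induction, $A_j$ and $F_j$ are at least the values obtained from the same $p_0$ when every inequality is an equality. That solution has $p_j=p_0\,b(1+b)^{j-1}/(j+1)!$ for $j\ge1$. Therefore
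$$1\ge p_0\Big(1+b\sum_{j\ge0}\frac{(1+b)^j}{(j+2)!}\Big)=p_0\Big(1+b\int_0^1(1-v)e^{(1+b)v}\,dv\Big)=p_0\int_0^1e^{bv}\,ve^v\,dv.$$
The function $ve^v$ is a probability density on $[0,1]$ with mean $e-2$. Jensen's inequality now gives (9).

Return to $S$. Let $\Lambda$ be the total Poisson rate of the terms with $z_i>t$, and let $S'$ be the sum of the other terms. Then
$$\Pr(S\le t)=e^{-\Lambda}\Pr(S'\le t),\qquad \mathbb ES\le\Lambda+\mathbb ES'.$$
It suffices to show that $\Pr(S'\le t)\le e^{t-\mathbb ES'}$. This is trivial if $\mathbb ES'\le t$. Otherwise apply (9) to $V=S'/t$ and use $t\le e-2$.

**Part 2.** We may assume that $a=\mathbb ES-t>0$. Let $\sigma^2=\sum_iz_i^2\,\mathbb EN_i\le\mathbb ES$. Cantelli's inequality gives $\sigma^2/(\sigma^2+a^2)\ge1/2-\xi$, so $a'=a/(1+3\xi)$ is at most $\sigma$.

The Berry–Esseen bound for Poisson sums [13] states that
$$\sup_v\big|\Pr(S-\mathbb ES\le v\sigma)-\Phi(v)\big|\le0.3051\,\sigma^{-3}\sum_iz_i^3\,\mathbb EN_i,$$
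where $\Phi$ is the standard normal distribution function. The right side is at most $0.3051/\sigma$. By convexity, $\Phi(-v)\le1/2-0.3413v$ on $[0,1]$. Hence
$$\frac12-\xi\le\frac12-\frac{0.3413\,a'}{\sigma}+\frac{0.3051}{\sigma},$$
which gives $a'\le0.9+3\xi\sigma$. ∎

### Proof of Theorem 5.1

Let $G$ be the event that $\iota\ge I$ and the inequality of Lemma 5.2 holds. On $G$,
$$\sum_iz_i\ge Z:=\frac{I-\eta^{-3}}{(1+3\eta)d}.$$
For the choices of $\eta$ below, there is nothing to prove unless $Z>0$.

**Parts 1 and 2.** Let $\eta\to0$ so slowly that
$$\Pr(\iota<I)\le\eta,\quad \eta^3r\ge1,\quad r/n\le\eta^2,\quad \eta^{-3}=o(L),\quad L=o(\eta d).$$
Then $t_\eta=\tau+o(1+\tau)$ and $\Pr(G)\ge1-2\eta$.

Independently of $(D,o)$, draw independent Poisson variables $N_1,\dots,N_n$ with mean $\omega=(1-\eta)r/n$. Let $R=\{i:N_i\ge1\}$. Chebyshev's inequality gives $\Pr(|R|>r)\le1/(\eta^2r)\le\eta$. By Theorem 5.3,
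$$\Pr\Big(G\text{ and }\sum_{i\in R}z_i\le t_\eta\Big)\ge\frac12-5\eta.$$
Fix $(D,o)\in G$ for which the probability over $R$ is at least $1/2-5\eta$. Scale its scores down so that they sum to exactly $Z$. This can only increase that probability.

Let $S=\sum_iN_iz_i$. Its mean is $\mathbb ES=\omega Z=(1-o(1))I/u-o(1)$. The difference
$$S-\sum_{i\in R}z_i=\sum_i(N_i-1)_+z_i$$
has mean at most $\omega^2Z\le\eta^2\,\mathbb ES$. By Markov's inequality,
$$\Pr(S\le t)\ge\frac12-6\eta,\qquad\text{where } t=t_\eta+\eta\,\mathbb ES.$$
Lemma 5.4(2), with $\sqrt{\mathbb ES}\le1+\mathbb ES$, yields $\mathbb ES\le(1+o(1))(0.9+\tau)$. This proves part 2.

If $\tau\le e-2$, then $\mathbb ES$ is bounded and $t=\tau+o(1)$. If $t>e-2$, multiply $t$ and all scores by $(e-2)/t=1-o(1)$. Lemma 5.4(1) gives $1/2-6\eta\le e^{t-\mathbb ES}$. Hence $\mathbb ES\le\ln2+\tau+o(1)$, which proves part 1.

**Part 3.** Take $\eta=1/100$, so that $t_\eta=O(1+\tau)$ and $\Pr(G)\ge0.74$. Put each row in $R$ independently with probability $r/(10n)$. Then $\Pr(|R|>r)\le0.1$.

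As above, there are fixed scores summing to $Z$ for which $\sum_{i\in R}z_i\le t_\eta$ has probability at least $0.48-0.1-0.26=0.12$. This sum has mean $v=rZ/(10n)$ and variance at most $v$. If $v\ge2t_\eta$, then Chebyshev's inequality gives $0.12\le4/v$. Thus $v\le\max\{2t_\eta,34\}$, and so $I=O((1+\tau)u)$. ∎

### Proof of Theorem 6.1

Put $\lambda=kr/n$. Let $H\sim\mathrm{Binomial}(k,r/n)$ count the draws that hit a given set of $r$ rows. Since $r=o(n)$, $H$ is asymptotically Poisson if $\lambda$ converges. If $\lambda\to\infty$, then $H/\lambda\to1$ in probability.

**Information.** Let $U$ be uniform on outcomes, and let $Y=\log(\mu_D(o)/U(o))$. This is an information sum with mean $kd\,g(\kappa)=\lambda g(\kappa)u$, and $\mathbb E2^{\iota-Y}\le1$. By (3) and Markov's inequality, with probability tending to one,
$$\iota\le(1+o(1))\lambda g(\kappa)u+o(u).$$

For the reverse bound, suppose that $k=o(n)$. With probability tending to one, the bag contains $(1-o(1))k$ distinct rows. Let $Y'$ be the part of $Y$ that comes from the first draw of each distinct row. For fixed $o$, the average of $2^{Y'}$ over all datasets is 1, so $\mathbb E2^{Y'-\iota}\le1$. Applying (3) given the indices shows that BagFlip retains $(1-o(1))\lambda g(\kappa)u-o(u)$ bits.

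It remains to maximize $\lambda g(\kappa)$ over certifying parameters.

**Upper bound for finite $\bar\tau$.** Here $s\to\infty$. Attack exactly $s$ cells in each of $r$ rows. By (1), given $H$, the variable $\ell/(4s)$ has mean $H\kappa$ and variance at most $H\kappa/s$. Lemma 3.1 and Chebyshev's inequality imply that, for every fixed $\zeta>0$,
$$\Pr(H\kappa\le\bar\tau+\zeta)\ge1/2-o(1).$$
This also holds for $\rho=1$, with the convention $0\cdot\infty=0$. Pass to a subsequence on which $\kappa\to\bar\kappa$ and $\lambda\to\bar\lambda$ in $[0,\infty]$. There are three cases.

- If $\bar\kappa>\bar\tau$, then $\Pr(H=0)\ge1/2-o(1)$. So $\bar\lambda\le\ln2$, and $\lambda g(\kappa)\le\ln2+o(1)$.
- If $0<\bar\kappa\le\bar\tau$, put $j=\lfloor\bar\tau/\bar\kappa\rfloor$. Then $\Pr(H\le j)\ge1/2-o(1)$. So $\bar\lambda\le\lambda_j$, and $\lambda g(\kappa)\le\lambda_jg(\bar\tau/j)+o(1)$.
- If $\bar\kappa=0$ and $\bar\lambda$ is finite, then $\lambda g(\kappa)\to0$. If $\bar\kappa=0$ and $\bar\lambda$ is infinite, then $\lambda g(\kappa)\le\lambda\kappa\le\bar\tau+o(1)$.

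In each case $\lambda g(\kappa)\le B(\bar\tau)+o(1)$.

**Attainment for finite $\bar\tau$.** Fix $j\ge1$ and $\kappa<\bar\tau/j$, or else fix $j=0$ and $\rho=1$. Choose $k$ so that $\lambda$ tends to a limit below $\lambda_j$. Then $\Pr(H\le j)$ tends to a limit above $1/2$. Given $H\le j$, the mean of $\ell$ is eventually at most $(1-\zeta)L$ for some fixed $\zeta>0$, whatever the attack. By (1) and Lemma 3.1, these parameters eventually certify. Also $k=o(n)$. Now let the parameters approach their bounds, and take the supremum over $j$.

**Attainment for $\tau\to\infty$.** Here $s=o(L)$. Fix $\kappa>0$ and $0<\zeta<1$, and set $k=\lfloor(1-\zeta)\tau n/(\kappa r)\rfloor=o(n)$. The $k$ draws contribute independently to $\ell$. For any attack, (1) gives
$$\mathbb E\ell\le(1-\zeta)L,\qquad \operatorname{Var}\ell\le\lambda(12s\kappa+16s^2\kappa^2)=o(L^2).$$
So these parameters eventually certify, and $\lambda g(\kappa)\sim(1-\zeta)\tau\,g(\kappa)/\kappa$. Let $\kappa,\zeta\to0$ slowly. ∎

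### Proof of Theorem 6.2

By passing to subsequences, we may assume that $\tau\to\bar\tau\in[0,\infty]$. If $\bar\tau=\infty$, then Theorems 5.1 and 6.1 show that BagFlip is asymptotically optimal. Otherwise it suffices to prove
$$\ln2+x\le\Gamma B(x)\quad(0\le x\le e-2),\qquad 0.9+x\le\Gamma B(x)\quad(x\ge e-2).$$

Evaluating at $\rho=0.915$ gives $\kappa<0.712$ and $g>0.58$. Evaluating at $\rho=0.98$ gives $\kappa<1.35$ and $g>0.85$. Since $\Gamma\lambda_1>2.8$, the concave function $\Gamma\lambda_1g(x)$ exceeds $0.9+x$ at both $x=e-2$ and $x=1.35$. By definition, it equals $\ln2+x$ at $x=\tau_0$. Concavity proves the required inequalities on $[\tau_0,1.35]$. For $x\le\tau_0$, use $B(x)\ge\ln2$. For $x\ge1.35$, use $B(x)\ge x$ and $\Gamma>5/3$.

For optimality, Lemma 5.4(2) with $\xi=0$ gives $\lambda_j\le j+0.9$. So for $j\ge2$,
$$\lambda_jg(\tau_0/j)\le1.45\,\tau_0<\ln2.$$
Hence $B(\tau_0)=\ln2$, while Theorem 4.1 attains $\ln2+\tau_0=\Gamma\ln2$. ∎

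### Proof of Theorem 6.3

A distribution that certifies against backdoor attacks also certifies, in the sense of Section 3, on the matrix with $n+1$ rows. Let $z_0$ be the score of its first row, $\mathbf x$. Theorem 5.3 gives $z_0\le t_\eta$ with probability at least $1/2-2\eta$. The proof of Lemma 5.2, stopped after $d$ cells, gives $\iota_0\le(1+3\eta)dz_0+\eta^{-3}$ with probability at least $1-\eta$.

For small $\eta$, these two events and $\{\iota_0\ge I_0\}$ have a common point. Hence
$$I_0\le(1+3\eta)\,d\,t_\eta+\eta^{-3}.$$
Let $\eta\to0$ so slowly that $\eta^{-3}=o(L)$ and $s=o(\eta d)$. Then $t_\eta=(1+o(1))\tau$ and $\eta^{-3}=o(\tau d)$, which proves the bound.

For attainment, output the clean bag of Theorem 4.1 and a copy of $\mathbf x$ flipped with $\kappa(\rho)=(1-\zeta)\tau$. If the bag misses the attacked rows, then $\ell$ has mean at most $(1-\zeta)L$ and variance at most $3L$. The certificate follows as in Theorem 4.1.

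We have $\iota=kd+\iota_0$, where $\iota_0$ is an information sum. When $\tau\to0$, its mean is $d\,g(\kappa)=(1-\zeta-o(1))\tau d$, which tends to infinity. Apply (3) and let $\zeta\to0$ slowly. ∎
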